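# Dimension-free complexity of resolvent methods for skew-symmetric mixed quasivariational inequalities

Claude

*Autonomous unpublished manuscript*

Resolvent methods and merit functions for mixed quasivariational inequalities are computed by freezing one argument of the bifunction. We determine the best worst-case rate of all methods of this kind. The bifunction is assumed continuous, skew-symmetric and convex in its first argument, on a closed convex set of diameter at most $D$ in an infinite-dimensional Hilbert space. If its mixed differences are bounded by a nondecreasing, separately concave modulus $\omega$, the optimal dual gap after $N$ steps is $\omega(D/\sqrt N,D/\sqrt N)$, up to absolute constants. The lower bound allows randomization and exact searches over subspaces of any fixed finite dimension. For Lipschitz bifunctions, exact auxiliary problems are therefore no better in the worst case than subgradient steps, and strong monotonicity gives no uniform linear rate. For the moduli $La^sb^t$ with $0<s\le1$ and $0\le t\le1$, we also find the rates for the gap, the residual, the regularized gap and the D-gap. These rates are exact in order if $s+t>1$, and exact up to logarithmic factors if $s+t=1$.

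## 1. Introduction

Since the work of Stampacchia [18], the theory of variational inequalities has grown to include problems with a nondifferentiable convex term $\varphi(v)$. Such a term does not slow down the standard iterations, because its resolvent treats it exactly. In a mixed quasivariational inequality the term becomes a bifunction $\varphi(v,u)$ that depends on the unknown solution, and the role of monotonicity is played by skew-symmetry in the sense of Antipin [2]. The usual approach is to freeze $u$ and solve a convex problem involving $\varphi(\cdot,u)$. This is the basis of explicit resolvent, auxiliary principle and extragradient methods [9, 20], and of merit functions and their descent methods [10, 13, 17].

Noor and Noor [16] studied residual, regularized gap and D-gap functions for these problems. Their existence argument uses a contraction, but each of its steps is itself a quasivariational inequality. Their residual error bound assumes that the resolvent is Lipschitz in the frozen argument, which can fail even when $\varphi$ is Lipschitz. This raises the question of what frozen problems can achieve in general.

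The known hard examples do not answer it. The nonsmooth functions $f$ of Nemirovski and Yudin [15] give the bifunction $\varphi(v,u)=f(v)$, for which one frozen problem suffices. Their linearizations $\langle f'(u),v\rangle$ are discontinuous in $u$. Bilinear examples remain hard for proximal methods [23], but they can be solved at the rate $1/N$ [14]. For Lipschitz bifunctions this leaves, as far as we know, the whole range between $1/N$ and the subgradient rate $1/\sqrt N$. The faster rate is plausible, since resolvents do attain it for a sum of two Lipschitz convex functions [21].

In this paper we show that the slower rate is optimal, as a special case of a formula for every modulus (Theorems 3.3 and 3.6). The main new ingredient is one convex–concave bifunction which, after scaling, is extremal for all moduli. We then treat strongly monotone problems (Theorem 3.8) and the merit functions considered in [16] (Theorem 3.9).

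Several tools come from earlier work. Revealing one hidden coordinate at a time is the technique of [15, 21, 7]. Our bifunction adapts the game of naming the larger number, a familiar obstacle to best-response procedures [3]. The matching algorithm is the extragradient method [11, 9, 20], and its analysis follows [14, 19]. Theorem 3.9 uses increasing regularization as in [1, 8, 12]. For Lipschitz monotone operators, residual rates of order $1/N$ are already known [22, 6].

## 2. Formulations and basic facts

Let $H$ be an infinite-dimensional real Hilbert space, and let $K\subset H$ be a nonempty closed convex set of diameter at most $D$. Let $T:K\to H$ be continuous and monotone. Throughout, $\varphi:K\times K\to\mathbb R$ is continuous, convex in its first argument, and *skew-symmetric*, that is,
$$
\varphi(u,u)-\varphi(u,v)-\varphi(v,u)+\varphi(v,v)\ge0,\qquad\forall u,v\in K. \tag{2.1}
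$$
The *mixed quasivariational inequality* asks for $\bar u\in K$ such that
$$
\langle T\bar u,v-\bar u\rangle+\varphi(v,\bar u)-\varphi(\bar u,\bar u)\ge0,\qquad\forall v\in K. \tag{2.2}
$$
The general problem of [16] contains a further operator $g$. We take $g=I$. Lower bounds for this case apply to the general problem, and upper bounds transfer in the variable $g(u)$ when $g$ is a bijection whose inverse is available.

If $\varphi(v,u)=f(v)$, then (2.2) is a mixed variational inequality. If $T=0$ and $\varphi$ is *antisymmetric*, meaning $\varphi(v,u)=-\varphi(u,v)$, then (2.2) describes a symmetric convex–concave zero-sum game.

The bifunction $\langle Tu,v\rangle+\varphi(v,u)$ satisfies the same assumptions as $\varphi$. **We therefore take $T=0$ unless $T$ is mentioned.**

We use the following standard existence theorem [4, 5]. Suppose that $F:K\times K\to\mathbb R$ is continuous, convex in its second argument, and satisfies $F(u,u)=0$ and $F(u,v)+F(v,u)\le0$. Then some $\bar u\in K$ satisfies $F(\bar u,v)\ge0$ for all $v\in K$. Hence (2.2) has a solution. By (2.1), the solution is unique if $T$ is strongly monotone.

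**Definition 2.1.** A *modulus* is a function $\omega:[0,\infty)^2\to[0,\infty)$ that is positive on $(0,\infty)^2$ and is nondecreasing and concave in each variable. We say that $\varphi$ *has modulus* $\omega$ if
$$
|\varphi(v,u)-\varphi(v',u)-\varphi(v,u')+\varphi(v',u')|\le\omega(\|u-u'\|,\|v-v'\|) \tag{2.3}
$$
for all $u,u',v,v'\in K$.

Terms that depend on only one argument cancel in (2.3). The main examples are the *power moduli*
$$
\omega(a,b)=La^sb^t,\qquad s,t\in[0,1],\qquad p:=s+t. \tag{2.4}
$$
The case $s=t=1$ is the Lipschitz-type condition used for extragradient methods. The case $t=1$ contains variational inequalities with Hölder continuous operators. A bifunction that is $L$-Lipschitz in each argument has modulus $2La$.

**Lemma 2.2.** *Let $\delta>0$ and $w=\omega(\delta,\delta)$. Then*
$$
w\min\{1,a/\delta\}\min\{1,b/\delta\}\le\omega(a,b)\le w\Big(1+\frac{a^2+b^2}{2\delta^2}\Big), \tag{2.5}
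$$
*and $\omega(\lambda\delta,\lambda\delta)\le\lambda^2w$ for $\lambda\ge1$.*

*Proof.* A nonnegative nondecreasing concave function $f$ satisfies
$$
\min\{1,\lambda\}f(\delta)\le f(\lambda\delta)\le\max\{1,\lambda\}f(\delta).
$$
Apply this in each variable, and use $\max\{1,x\}\max\{1,y\}\le1+(x^2+y^2)/2$. ∎

For $\rho>0$ and $u\in K$, the *resolvent* of the frozen function $\varphi(\cdot,u)$ is
$$
J^\rho_{\varphi(u)}x=\operatorname*{argmin}_{v\in K}\Big\{\varphi(v,u)+\frac1{2\rho}\|v-x\|^2\Big\}.
$$
The point $y=J^\rho_{\varphi(u)}x$ satisfies, for all $v\in K$,
$$
\rho\,[\varphi(y,u)-\varphi(v,u)]\le\langle y-x,v-y\rangle=\tfrac12\big(\|v-x\|^2-\|v-y\|^2-\|y-x\|^2\big). \tag{2.6}
$$

**Definition 2.3.** For $u\in K$ and $\rho>\mu>0$, the *gap*, *dual gap*, *residual*, *regularized gap* and *D-gap* are, respectively,
$$
\begin{aligned}
G(u)&=\sup_{v\in K}\{\varphi(u,u)-\varphi(v,u)\},\\
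G^*(u)&=\sup_{v\in K}\{\varphi(u,v)-\varphi(v,v)\},\\
R_\rho(u)&=u-J^\rho_{\varphi(u)}u,\\
M_\rho(u)&=\max_{v\in K}\Big\{\varphi(u,u)-\varphi(v,u)-\frac1{2\rho}\|u-v\|^2\Big\},\\
M_{\rho,\mu}(u)&=M_\rho(u)-M_\mu(u).
\end{aligned}
$$

By (2.1) we have $0\le G^*\le G$, and $G^*=G$ for antisymmetric $\varphi$. The function in [16, (3.15)] regularizes $G^*$ instead of $G$. It is at most $M_\rho$, and it equals $M_\rho$ for antisymmetric $\varphi$. Since our hard examples are antisymmetric, all our bounds for $M_\rho$ hold for that function too.

**Lemma 2.4.** *For $u\in K$,*
$$
\|R_\rho(u)\|^2\le2\rho M_\rho(u),\qquad \frac{\rho-\mu}{2\rho\mu}\|R_\mu(u)\|^2\le M_{\rho,\mu}(u)\le M_\rho(u). \tag{2.7}
$$
*If $\varphi(\cdot,u)$ is $\Lambda$-Lipschitz, then*
$$
G(u)\le(\Lambda+D/\rho)\|R_\rho(u)\|. \tag{2.8}
$$

*Proof.* The maximum defining $M_\rho(u)$ is attained at $y=J^\rho_{\varphi(u)}u$. Taking $x=v=u$ in (2.6) gives the first inequality. Testing $M_\rho$ with $v=J^\mu_{\varphi(u)}u$ gives the second, and $M_\mu\ge0$ gives the third. For (2.8), add $\varphi(u,u)-\varphi(y,u)\le\Lambda\|u-y\|$ to the inequality $\varphi(y,u)-\varphi(v,u)\le D\|u-y\|/\rho$, which follows from (2.6). ∎

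We now specify the methods under consideration.

**Definition 2.5.** A *method* knows $K$, $\omega$ and the constants in the hypotheses, but not $T$ or $\varphi$.

(a) In a *simple step* it chooses $u\in K$ and receives $Tu$ and the entire function $\varphi(\cdot,u)$.

(b) In a *$q$-step*, where $q\ge1$ is an integer, it chooses a subspace $V\subset H$ of dimension at most $q$. It receives $Tu$, $\varphi(\cdot,u)$ and $\varphi(u,\cdot)$ for every $u\in K\cap V$.

Its choices may depend arbitrarily on earlier answers, and measurably on a random seed. After its last step it returns a point $\hat u\in K$.

Our upper bounds use deterministic simple steps, and our lower bounds hold for $q$-steps with any $q$. One $q$-step can include an exact line search on any of the merit functions above, or the exact solution of (2.2) restricted to $K\cap V$.

## 3. Main results

We first construct the extremal bifunction. Fix $n\ge2$ and put $\theta=1/(4n)$. For $x\in\mathbb R^n_+$, define $\sigma_0(x)=0$ and
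$$
\sigma_i(x)=\max\{0,\ 1-\theta-x_1,\ 1-2\theta-x_2,\ \dots,\ 1-i\theta-x_i\},\qquad1\le i\le n.
$$
These functions are convex and $1$-Lipschitz, and $0\le\sigma_1\le\dots\le\sigma_n\le1$. For $1\le k\le n$ and $x,y\in\mathbb R^n_+$, set
$$
\Phi_k(y,x)=\sum_{i=1}^k\big[\sigma_{\min\{i+1,k\}}(x)-\sigma_{i-1}(x)\big]\sigma_i(y)+\big(\sigma_k(y)-\sigma_k(x)\big)_+^2-\sigma_k(x)^2. \tag{3.1}
$$

One may read $(\sigma_i(x))_i$ as the distribution function of a number named by a player. The sum then penalizes the player $y$ for naming the smaller number. Since distribution functions have variation at most one, the constants below do not depend on $n$.

**Lemma 3.1.** *The bifunction $\Phi=\Phi_n$ has the following properties on $\mathbb R^n_+\times\mathbb R^n_+$.*

(i) *It is antisymmetric and convex in its first argument.*

(ii) *$|\Phi(y,x)-\Phi(y',x)|\le2\min\{1,\|y-y'\|\}$.*

(iii) *It has modulus $6\min\{1,a\}\min\{1,b\}$.*

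(iv) *If $x_k<\theta$, then $\Phi(y,x)=\Phi_k(y,x)$ for every $y\in\mathbb R^n_+$.*

*Proof.* Write $\sigma_i=\sigma_i(x)$ and $\tau_i=\sigma_i(y)$, with $\sigma_{n+1}=\sigma_n$ and $\tau_{n+1}=\tau_n$.

(i) The coefficients $\sigma_{i+1}-\sigma_{i-1}$ are nonnegative, and $z\mapsto(z-\sigma_n)_+^2$ is convex and nondecreasing. Hence $\Phi(\cdot,x)$ is convex. Telescoping gives
$$
\sum_{i=1}^n\big[(\sigma_{i+1}-\sigma_{i-1})\tau_i+(\tau_{i+1}-\tau_{i-1})\sigma_i\big]=2\sigma_n\tau_n.
$$
Therefore $\Phi(y,x)+\Phi(x,y)=2\sigma_n\tau_n+(\tau_n-\sigma_n)^2-\sigma_n^2-\tau_n^2=0$.

(ii) The coefficients sum to at most $2\sigma_n$, and $z\mapsto(z-\sigma_n)_+^2$ is $2(1-\sigma_n)$-Lipschitz on $[0,1]$. Thus the difference is at most $2\max_i|\sigma_i(y)-\sigma_i(y')|$, which gives the claim.

(iii) Let $a=\|x-x'\|$ and $b=\|y-y'\|$. By (i) and (ii), the mixed difference of $\Phi$ is at most $4\min\{1,a,b\}$ in absolute value. This suffices when $\max\{a,b\}\ge1$. It remains to prove the bound $6ab$.

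The last term of (3.1) has mixed difference zero. The middle term contributes at most $2ab$, since the derivative of $z\mapsto z_+^2$ is $2$-Lipschitz. The sum contributes
$$
S=\sum_{i=1}^n(\xi_{i+1}-\xi_{i-1})\eta_i,\qquad \xi_i=\sigma_i(x)-\sigma_i(x'),\quad \eta_i=\sigma_i(y)-\sigma_i(y'),
$$
where $\xi_{n+1}=\xi_n$. We show that $|S|\le4ab$.

Divide each of the segments $[x,x']$ and $[y,y']$ into finitely many pieces, so that the order of the affine functions defining $\sigma_n$ is constant in the interior of each piece. Both $S$ and $ab$ are additive over pairs of pieces, so we may assume that each segment is a single piece.

Let $j(i)\in\{0,\dots,i\}$ be the least index attaining the maximum in $\sigma_i$ in the interior of $[x,x']$, where index $0$ stands for the zero function. Put $j(n+1)=j(n)$. Then $j(i)$ is nondecreasing in $i$, and
$$
\xi_i=(x'-x)_{j(i)},\qquad\text{where }(x'-x)_0:=0.
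$$
Likewise, $\{1,\dots,n\}$ splits into consecutive intervals $I=\{l+1,\dots,h\}$ on which the maximizing index for $[y,y']$ is constant, with different indices on different intervals. So $\eta_i$ has a constant value $\eta_I$ on $I$, and $\sum_I\eta_I^2\le b^2$. Summing within each interval gives
$$
S=\sum_I\eta_I\big[(\xi_h-\xi_l)+(\xi_{h+1}-\xi_{l+1})\big].
$$
The difference $\xi_h-\xi_l$ vanishes unless $j(l)<j(h)$. Among the intervals with $j(l)<j(h)$, the indices $j(l)$ are distinct, and so are the indices $j(h)$. Hence
$$
\Big(\sum_I|\xi_h-\xi_l|^2\Big)^{1/2}\le2a.
$$
The same estimate holds for $\xi_{h+1}-\xi_{l+1}$. The Cauchy–Schwarz inequality now gives $|S|\le4ab$.

(iv) We have $\sigma_k(x)>1-(k+1)\theta$. For $j>k$, both $1-j\theta-x_j$ and $1-j\theta-y_j$ are at most $1-(k+1)\theta$. Consequently $\sigma_i(x)=\sigma_k(x)$ for all $i\ge k$, and
$$
(\sigma_n(y)-\sigma_n(x))_+=(\sigma_k(y)-\sigma_k(x))_+ .
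$$
The coefficients with $i>k$ in (3.1) vanish, and the remaining terms form $\Phi_k(y,x)$. ∎

Property (iv) is global in $y$. If $x_k$ is small, the entire frozen function is independent of the coordinates after the $k$th.

We now hide these coordinates in $H$. Given a modulus $\omega$, integers $N,q\ge1$ and a radius $0<r\le D/2$, put
$$
n=2N,\qquad m=65qn^4,\qquad\delta=r/\sqrt n,\qquad w=\omega(\delta,\delta).
$$
Choose orthonormal vectors $e_1,\dots,e_m$ in $H$, and let
$$
K=\Big\{\sum_{j=1}^mz_je_j:\ z_j\ge0,\ \sum_{j=1}^mz_j^2\le r^2\Big\}.
$$
For an injection $\pi:\{1,\dots,n\}\to\{1,\dots,m\}$, define
$$
P_\pi u=\delta^{-1}\big(\langle u,e_{\pi(i)}\rangle\big)_{i=1}^n,\qquad\varphi_\pi(v,u)=\frac w6\,\Phi_n(P_\pi v,P_\pi u). \tag{3.2}
$$
By Lemma 3.1 and (2.5), $\varphi_\pi$ is antisymmetric, is convex in its first argument, and has modulus $\omega$. It is $w/(3\delta)$-Lipschitz in each argument. The point $v_\pi=\delta\sum_{i=1}^ne_{\pi(i)}$ lies in $K$, has norm $r$, and satisfies
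$$
\varphi_\pi(v_\pi,u)=-\frac w6\,\sigma_n(P_\pi u)^2,\qquad\forall u\in K. \tag{3.3}
$$

**Lemma 3.2.** *Let $T$ be fixed independently of $\pi$. For every method that makes $N$ $q$-steps there is an injection $\pi$ such that, with probability at least $3/4$, its output for $\varphi_\pi$ satisfies*
$$
(P_\pi\hat u)_k<\theta,\qquad N<k\le n. \tag{3.4}
$$

*Proof.* Let $\Pi_V$ be the orthogonal projection onto a subspace $V$ of dimension at most $q$. Call an index $j$ *heavy for $V$* if $r\|\Pi_Ve_j\|\ge\theta\delta$. Since $\sum_j\|\Pi_Ve_j\|^2\le q$, at most $qr^2/(\theta\delta)^2=16qn^3$ indices are heavy. If $j$ is not heavy, then $\langle u,e_j\rangle<\theta\delta$ for all $u\in K\cap V$.

Choose $\pi$ uniformly at random, independently of the seed. Simulate the method, answering its $k$th step as if $\Phi_n$ in (3.2) were $\Phi_k$. This answer depends on $\pi$ only through $\pi(1),\dots,\pi(k)$. Thus the $k$th subspace $V_k$ is determined by the seed and $\pi(1),\dots,\pi(k-1)$. For $k>N$, let $V_k$ be the span of the simulated output, which has the same property.

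Conditionally on these data, $\pi(k)$ is uniform on at least $m-n$ indices. The probability that $\pi(k)$ is heavy for $V_k$ for some $k\le n$ is therefore at most
$$
\frac{16qn^4}{m-n}\le\frac14.
$$
Hence there is a fixed $\pi$ for which, with probability at least $3/4$ over the seed, no $\pi(k)$ is heavy for $V_k$.

Each $\Phi_k$ is antisymmetric, by the computation in Lemma 3.1(i). So on this event Lemma 3.1(iv) shows that all simulated answers are the true ones. The simulated and true outputs coincide, and (3.4) holds. ∎

**Theorem 3.3.** *Let $\omega$ be any modulus and let $N,q\ge1$. There is a closed convex set $K$ of diameter at most $D$ with the following property. For every method that makes $N$ $q$-steps, there is an antisymmetric convex–concave Lipschitz bifunction on $K$ with modulus $\omega$ for which, with probability at least $3/4$,*
$$
G(\hat u)=G^*(\hat u)\ge\frac1{192}\,\omega\Big(\frac D{\sqrt N},\frac D{\sqrt N}\Big). \tag{3.5}
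$$

*Proof.* Take $r=D/2$, so that $\delta=D/\sqrt{8N}$, and choose $\pi$ by Lemma 3.2. When (3.4) holds, $\sigma_n(P_\pi\hat u)\ge1-(n+1)\theta\ge1/2$. Then (3.3) gives $G(\hat u)\ge w/24$. By Lemma 2.2, $\omega(D/\sqrt N,D/\sqrt N)\le8w$. ∎

*Remark 3.4.* The condition $x_k<\theta$ in Lemma 3.1(iv) is open. So the lower bounds in this paper remain valid if the answers also contain directional derivatives with respect to the frozen argument. They therefore cover descent methods that differentiate a merit function. The construction uses only $O(qN^4)$ dimensions.

For the upper bound we use the extragradient iteration
$$
y_i=J^\rho_{\varphi(x_i)}x_i,\qquad x_{i+1}=J^\rho_{\varphi(y_i)}x_i,\qquad i=0,\dots,k-1, \tag{3.6}
$$
with output $\bar y=\frac1k\sum_iy_i$. It takes $2k$ simple steps.

**Lemma 3.5.** *Let $\varphi$ have modulus $\omega$, and let $x_0\in K$ and $r>0$. Put $w=\omega(r/\sqrt k,r/\sqrt k)$ and $\rho=r^2/(kw)$. Then every $v\in K$ with $\|v-x_0\|\le r$ satisfies*
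$$
\frac1k\sum_{i=0}^{k-1}\big[\varphi(y_i,y_i)-\varphi(v,y_i)\big]\le\frac32w. \tag{3.7}
$$

*Proof.* By (2.6),
$$
\begin{aligned}
2\rho[\varphi(x_{i+1},y_i)-\varphi(v,y_i)]&\le\|v-x_i\|^2-\|v-x_{i+1}\|^2-\|x_{i+1}-x_i\|^2,\\
2\rho[\varphi(y_i,x_i)-\varphi(x_{i+1},x_i)]&\le\|x_{i+1}-x_i\|^2-\|x_{i+1}-y_i\|^2-\|y_i-x_i\|^2.
\end{aligned}
$$
By (2.3), (2.5) and the choice of $\rho$,
$$
\begin{aligned}
2\rho[\varphi(y_i,y_i)-\varphi(x_{i+1},y_i)&-\varphi(y_i,x_i)+\varphi(x_{i+1},x_i)]\\
&\le2\rho w+\|y_i-x_i\|^2+\|x_{i+1}-y_i\|^2.
\end{aligned}
$$
Add the three inequalities and average over $i$. The left side of (3.7) is then at most $w+r^2/(2\rho k)=3w/2$. ∎

**Theorem 3.6.** *Let $\varphi$ have modulus $\omega$ and let $N\ge2$. With $k=\lfloor N/2\rfloor$, $r=D$ and $\rho$ as in Lemma 3.5, iteration (3.6) uses at most $N$ simple steps and gives*
$$
G^*(\bar y)\le\frac92\,\omega\Big(\frac D{\sqrt N},\frac D{\sqrt N}\Big).
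$$
*Thus, for every modulus, the extragradient method is optimal for the dual gap up to an absolute constant.*

*Proof.* By convexity and (2.1), $\varphi(\bar y,v)-\varphi(v,v)$ is at most the left side of (3.7). Since $k\ge N/3$, Lemma 2.2 gives the bound. Optimality follows from Theorem 3.3. ∎

We turn to the setting of [16], in which $T$ is strongly monotone with constant $\alpha>0$ and Lipschitz with constant $\beta\ge\alpha$.

**Lemma 3.7.** *Let $T$ be as above, and let $\varphi$ have modulus (2.4) with $p>0$. From a point $x_0\in K$ with $\|x_0-\bar u\|\le r$, one obtains a point of $K$ within $r/2$ of $\bar u$ in $2k$ simple steps, where*
$$
k=\Big\lceil\max\Big\{\frac{12\beta}\alpha,\ \Big(\frac{12L}{\alpha r^{2-p}}\Big)^{2/p}\Big\}\Big\rceil. \tag{3.8}
$$

*Proof.* Apply Lemma 3.5 to $\psi(v,u)=\langle Tu,v\rangle+\varphi(v,u)$, which has modulus $\beta ab+La^sb^t$. By (3.8), the corresponding $w$ is at most $\alpha r^2/6$. Strong monotonicity, (2.1) and (2.2) give
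$$
\psi(y,y)-\psi(\bar u,y)\ge\alpha\|y-\bar u\|^2,\qquad\forall y\in K.
$$
Taking $v=\bar u$ in (3.7) and using convexity of the squared norm, we obtain $\|\bar y-\bar u\|^2\le r^2/4$. ∎

**Theorem 3.8.** *Let $\omega$ be the power modulus (2.4) with $0<p<2$, and let $0<\varepsilon\le D/12$.*

(a) *If $T$ is $\alpha$-strongly monotone and $\beta$-Lipschitz and $\varphi$ has modulus $\omega$, then a point within $\varepsilon$ of $\bar u$ can be found in at most*
$$
C_p\Big[\frac\beta\alpha\log\frac D\varepsilon+\Big(\frac L{\alpha\varepsilon^{2-p}}\Big)^{2/p}\Big]
$$
*simple steps, where $C_p$ depends only on $p$.*

(b) *Let $T=\alpha I$ and suppose that*
$$
1\le N\le\frac12\Big(\frac L{24\alpha(6\varepsilon)^{2-p}}\Big)^{2/p}. \tag{3.9}
$$
*For every method that makes $N$ $q$-steps there is a problem with modulus $\omega$ for which $\|\hat u-\bar u\|>\varepsilon$ with probability at least $3/4$.*

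*Proof.* (a) Apply Lemma 3.7 with $r=D,D/2,D/4,\dots$ while $r>\varepsilon$. Since $p<2$, the second terms in (3.8) form an increasing geometric progression, and summation gives the bound.

(b) Use (3.2) with $r=6\varepsilon$, and choose $\pi$ by Lemma 3.2. Condition (3.9) says that $w=Lr^pn^{-p/2}\ge24\alpha r^2$. Test (2.2) with $v_\pi$ and use (3.3) to obtain
$$
\frac w6\,\sigma_n(P_\pi\bar u)^2\le\alpha\langle\bar u,v_\pi-\bar u\rangle\le\frac{\alpha r^2}4\le\frac w{96}.
$$
Hence $\sigma_n(P_\pi\bar u)\le1/4$, and every coordinate of $P_\pi\bar u$ is at least $1-n\theta-1/4=1/2$. When (3.4) holds, $N$ coordinates of $P_\pi\hat u$ are below $1/4$. Therefore
$$
\|\hat u-\bar u\|\ge\frac{\delta\sqrt N}4=\frac r{4\sqrt2}>\varepsilon.\qquad∎
$$

Unlike the dual gap, the other four merit functions can be evaluated from one frozen function $\varphi(\cdot,u)$, so they can serve as stopping criteria. We next determine how fast they can be reduced, again with $T=0$.

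**Theorem 3.9.** *Let $\omega$ be the power modulus (2.4) with $s>0$ and $p\ge1$, and fix $\rho>\mu>0$. Let $E$ denote any of*
$$
G,\qquad\|R_\rho\|,\qquad M_\rho^{1/2},\qquad M_{\rho,\mu}^{1/2}.
$$
*There are constants $c,C>0$, depending only on $s,t,L,D,\rho,\mu$, such that the following hold.*

(a) *For $N\ge C$, a deterministic method with at most $N$ simple steps returns, for every problem with modulus $\omega$, a point satisfying*
$$
E(\hat u)\le\begin{cases}CN^{-p/2},&p>1,\\ CN^{-1/2}\log N,&p=1.\end{cases}
$$

(b) *For every method that makes $N$ $q$-steps there is a problem with modulus $\omega$ for which $E(\hat u)\ge cN^{-p/2}$ with probability at least $3/4$.*

*Proof.* (a) In this proof $C$ may change from line to line. Fix $0<\varepsilon\le1/2$ and let $\ell=\lceil(2/s)\log_2(1/\varepsilon)\rceil$. For $0\le j\le\ell$, put
$$
\lambda_j=\frac{2^j\varepsilon}D,\qquad r_j=\frac{\gamma_jD}{2^{j+1}},\qquad\gamma_j=\begin{cases}(j+1)^{-1},&p>1,\\(\ell+1)^{-1/2},&p=1.\end{cases}
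$$
In both cases $\sum_j\gamma_j^2\le2$.

Start from any $x_0\in K$. Given $x_j$, let $z_j$ be the solution of (2.2) for the operator $T_ju=\lambda_j(u-x_j)$. Using Lemma 3.7 repeatedly, compute $x_{j+1}\in K$ with $\|x_{j+1}-z_j\|\le r_j$.

We first bound $h_j=\lambda_j(z_j-x_j)$. Clearly $\|h_0\|\le\varepsilon$. Testing the inequalities for $z_j$ and $z_{j+1}$ with each other and using (2.1) gives
$$
\langle h_j-h_{j+1},z_{j+1}-z_j\rangle\ge0.
$$
Put $e=\lambda_{j+1}(x_{j+1}-z_j)$. Then $\|e\|\le\gamma_j\varepsilon$ and $\lambda_{j+1}(z_{j+1}-z_j)=h_{j+1}+e$. So $h_{j+1}$ lies in the ball that has the segment $[h_j,-e]$ as a diameter, and
$$
\|h_{j+1}\|\le\tfrac12\big(\|h_j-e\|+\|h_j+e\|\big)\le\big(\|h_j\|^2+\|e\|^2\big)^{1/2}.
$$
It follows that $\|h_j\|\le2\varepsilon$ for all $j$.

We next count the steps. We have $\|x_j-z_j\|\le2\varepsilon/\lambda_j=4r_j/\gamma_j$. Hence stage $j$ needs $\lceil\log_2(4/\gamma_j)\rceil$ applications of Lemma 3.7, with $\alpha=\beta=\lambda_j$ and radii at least $r_j$. Moreover,
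$$
\frac L{\lambda_jr_j^{2-p}}\le C\varepsilon^{-1}2^{-(p-1)j}\gamma_j^{p-2}.
$$
If $p>1$, the total number of steps is at most
$$
C\sum_{j=0}^\ell\log(j+2)\Big[1+\big(\varepsilon^{-1}2^{-(p-1)j}(j+1)\big)^{2/p}\Big]\le C\varepsilon^{-2/p}. \tag{3.10}
$$
If $p=1$, the second terms in (3.8) grow geometrically within each stage, and the total is at most
$$
C(\ell+1)\big[\log(\ell+2)+(\ell+1)\varepsilon^{-2}\big]\le C\varepsilon^{-2}\log^2(1/\varepsilon). \tag{3.11}
$$

Finally, write $x=x_{\ell+1}$ and $z=z_\ell$. With one more simple step, find a minimizer $\hat u$ of $\varphi(\cdot,x)$ on $\{v\in K:\|v-x\|\le r_\ell\}$. This set contains $z$. For every $v\in K$, two applications of (2.3) give
$$
\begin{aligned}
\varphi(\hat u,\hat u)-\varphi(v,\hat u)&\le\varphi(\hat u,x)-\varphi(v,x)+\omega(r_\ell,D)\\
&\le\varphi(z,x)-\varphi(v,x)+\omega(r_\ell,D)\\
&\le\varphi(z,z)-\varphi(v,z)+2\omega(r_\ell,D)\\
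&\le\langle h_\ell,v-z\rangle+2\omega(r_\ell,D).
\end{aligned}
$$
Since $\|\hat u-z\|\le2r_\ell$ and $r_\ell\le D\varepsilon^{2/s}$, the last expression is at most $2\varepsilon\|v-\hat u\|+C\varepsilon^2$. Thus $G(\hat u)\le C\varepsilon$ and $M_\rho(\hat u)\le C\varepsilon^2$. By (2.7), $E(\hat u)\le C\varepsilon$ for all four choices of $E$. Choosing $\varepsilon$ in terms of $N$ from (3.10) or (3.11) proves (a).

(b) For $E=G$ this is Theorem 3.3. The bifunction used there is Lipschitz with constant $w/(3\delta)\le LD^{p-1}$. Hence (2.8) gives the bound for $\|R_\rho\|$ and $\|R_\mu\|$, and (2.7) gives it for the remaining two functions. ∎

We record the special case that motivated the paper.

**Corollary 3.10.** *Consider the bifunctions that, in addition to the standing assumptions, are $L$-Lipschitz in each argument.*

(a) *The optimal worst-case dual gap after $N\ge2$ steps is of order $LD/\sqrt N$. The lower bound $LD/(96\sqrt N)$ holds already for convex–concave zero-sum games.*

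(b) *For $T=\alpha I$, the optimal worst-case number of steps needed to come within $\varepsilon$ of the solution is of order $L^2/(\alpha\varepsilon)^2$ as $\varepsilon\to0$. In particular, no method has a uniform linear rate on this class.*

*Proof.* These bifunctions have modulus $\omega(a,b)=2La$. For this modulus, the examples (3.2) are $2L/3$-Lipschitz in each argument, so they belong to the class. Apply Theorems 3.3, 3.6 and 3.8. ∎

The averaged projected subgradient method also attains the rate in (a) [15]. On the Lipschitz class, complete knowledge of the frozen functions therefore improves the worst case by at most a constant factor. Part (b) shows that an implicit auxiliary problem of the type used in [16, Theorem 2.9] can itself require order $\varepsilon^{-2}$ frozen problems to reach accuracy $\varepsilon$.

*Remark 3.11.* We have not determined whether the logarithm in Theorem 3.9(a) is necessary when $p=1$. For antisymmetric bifunctions and $E=G$, Theorem 3.6 removes it. We also leave open the rates of the four merit functions for $p<1$, and the optimal dependence on the dimension in finite-dimensional spaces.
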